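# QUANTIFYING NON-LINEARITY THROUGH THE COMPLEXITY OF POLYNOMIAL AND CONVEX TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How complex can a classification task be if its decision boundary has degree $k$, or is convex? We answer this question for Gaussian inputs in $\mathbb R^d$, measuring complexity by the minimum expected number of half-space queries that determine the label. The hardest task of degree $k\ge2$ has complexity $(\frac{k-1}{2k}+o(1))\,d\log_2d$, and the hardest convex task has complexity $(\frac34+o(1))\,d\log_2d$. For quadratic tasks, a log-determinant of the Hessian gives the leading term, but this curvature formula fails from degree three onwards. For convex tasks we also determine the worst-case trade-off between complexity and error probability, for every vanishing error rate. This trade-off does not depend on the choice of half-spaces: no query set of VC-dimension $\exp(d^{o(1)})$ improves its leading term.

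## 1 INTRODUCTION

Chattopadhyay et al. (2021) define the complexity $C_Q(X;Y)$ of a task as the smallest average number of queries from a set $Q$ needed to predict $Y$ from $X$. Their first example takes $Q$ to be the half-spaces of $\mathbb R^d$. They interpret the result as a "level of non-linearity", equal to 1 for linearly separable tasks and otherwise dependent on the curvature of the boundary. But what values does this measure take? Is a cubic boundary more complex than a quadratic one? Would a richer query set make a convex task easier?

Entropy cannot answer these questions, because a binary label carries at most one bit. Worst-case bounds for linear decision trees do not apply, because no finite tree recognizes a ball. Existing average-case bounds lose factors that grow with the dimension (see Section 5).

In this work we compute the leading term for three families of tasks with standard Gaussian input.

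- **Quadratic tasks:** Up to $O(d\log\log d)$, every such task has complexity $\frac12\log\det(I+d|A|)$, where $A$ is the normalized quadratic part.
- **Polynomial tasks:** The largest complexity in degree $k$ is asymptotic to $\frac{k-1}{2k}d\log d$, so the measure separates every two degrees.
- **Convex tasks:** With error probability $\delta\to0$ and class probability $v$, the largest complexity is asymptotic to $\frac14d\log d+\frac v2d\log\min\{d,\ln(1/\delta)\}$.

Section 2 treats polynomial tasks and Section 3 convex ones. Section 4 compares them and tests a proposed use of task complexity in transfer learning.

## 2 COMPLEXITY OF POLYNOMIAL TASKS

Throughout, $X$ has law $\gamma=\mathcal N(0,I_d)$, the label $Y$ is a function of $X$, and $d$ is large. We write $\log$ for $\log_2$, $\ell$ for $\ln d$, and $\mathcal H$ for the set of half-spaces.

**Defining task complexity.** A query asks whether $X$ belongs to a Borel set in $Q$. An encoder is a possibly infinite binary tree of queries that stops almost surely. Its code length $L$ is the number of queries asked. The complexity $C_Q(X;Y)$ is the infimum of $\mathbb E L$ over encoders whose answers determine $Y$ almost surely.

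Chattopadhyay et al. (2021) also allow the posterior to be off by $\epsilon$ at every input. In total variation with $\epsilon<1/2$, this still forbids a leaf containing both labels. The results of this section therefore cover that variant too.

**Connection with curvature.** For quadratic boundaries the dependence on curvature can be made explicit (see Appendix A.2 for a proof). We write $|A|=(A^2)^{1/2}$.

**Proposition 1.** *Let $p(x)=x^\top Ax+b^\top x+b_0$ with $A$ symmetric and $\mathbb Ep(X)^2=1$, and let $Y=1\{p(X)>0\}$. Then, with a universal implied constant,*
$$C_{\mathcal H}(X;Y)=\tfrac12\log\det(I+d|A|)+O(d\log\log d).\tag{1}$$

For the centered ball of measure $1/2$, all eigenvalues of $A$ are of order $d^{-1/2}$. Its complexity is thus $(\frac14+o(1))d\log d$.

**Connection with degree.** The following proposition, proved in Appendix A.3, finds the largest complexity in each degree.

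**Proposition 2.** *Fix $k\ge2$ and consider tasks $Y=1\{p(X)>0\}$ with $\deg p\le k$.*

1. *Every such task has $C_{\mathcal H}(X;Y)\le\frac{k-1}{2k}d\log d+O_k(d)$. (upper bound)*
2. *Some such task with $\mathbb P(Y=1)=\frac12$ has $C_{\mathcal H}(X;Y)\ge\frac{k-1}{2k}d\log d-O_k(d\log\log d)$. (sharpness)*

One might expect (1) to extend to higher degrees by averaging over the local curvature $A(X)=\frac12\nabla^2p(X)$. However, $\mathbb Ep(X)^2=1$ implies $\mathbb E\|A(X)\|_F^2\le k^2$, so Jensen's inequality gives
$$\mathbb E\,\tfrac12\log\det(I+d|A(X)|)\le\tfrac14d\log d+O_k(d).$$
By Proposition 2, the extension fails for every $k\ge3$.

The hard polynomials are signed sums of powers $\langle a_i,x\rangle^k$, using somewhat more directions than the encoder has queries. We show that every large leaf contains a long segment on which one power dominates and forces a sign change.

## 3 COMPLEXITY OF CONVEX TASKS

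We now take $Y=1\{X\in K\}$ with $K$ convex.

**Allowing errors.** Let $C_{Q,\delta}(X;Y)$ be the infimum of $\mathbb EL$ over encoders whose answers predict $Y$ with error probability at most $\delta$. Thus $C_{Q,0}=C_Q$. For $0\le\delta\le\frac14$, put
$$t=\min\{d,\ln(1/\delta)\}.$$

**A random convex task.** The lower bound uses a version of the polytope of Nazarov (2003). Fix $v\in(0,1)$, let $\bar\Phi$ be the standard normal tail, and set $r=d^{1/4}/\ell$. Choose integers $N$ with $N\bar\Phi(r)\to\ln(1/v)$. For independent $g_1,\dots,g_N\sim\gamma$, define
$$K=\{x:\langle g_j,x\rangle\le r(\sqrt d-\ell)\ \text{ for all }j\le N\}.\tag{2}$$

**Proposition 3.** *The following hold for $Y=1\{X\in K\}$.*

1. *For every convex $K$ and $0\le\delta\le\frac14$,*
$$C_{\mathcal H,\delta}(X;Y)\le\tfrac14d\log d+\tfrac{\gamma(K)}2\,d\log t+O(d\log\log d).\qquad\textit{(upper bound)}$$
2. *Let $Q=Q_d$ have VC-dimension at most $\exp(d^{o(1)})$, and let $\delta=\delta_d\to0$. With probability $1-o(1)$, the polytope (2) satisfies $\gamma(K)=v+o(1)$ and*
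$$C_{Q,\delta}(X;Y)\ge\tfrac14d\log d+\tfrac v2\,d\log t-o(d\log d).\qquad\textit{(query-set independence)}$$
3. *In the same setting, fix $\eta>0$. With probability $1-o(1)$, the first $(\frac14-\eta)d\log d$ answers of every encoder have mutual information $o(1)$ with $Y$. (no early information)*

Proofs are in Appendices A.4 and A.5. Taking $\delta=0$ and letting $v\to1$ gives
$$\sup_{K\text{ convex}}C_{\mathcal H}(X;1\{X\in K\})=(\tfrac34+o(1))\,d\log d.$$

The *upper bound* treats the two classes differently. A negative input can be certified by one separating half-space, so only positive inputs become more expensive as $\delta$ decreases.

*Query-set independence* limits the subjectivity of the measure. Adding all polynomial thresholds of degree $d^{o(1)}$ to the half-spaces, for example, leaves the leading term for (2) unchanged.

*No early information* applies in particular to information pursuit, the greedy encoder used by Chattopadhyay et al. (2021). Its first $(\frac14-\eta)d\log d$ queries gain almost nothing, although an optimal encoder reaches error $1/d$ with $(\frac14+o(1))d\log d$ half-space queries on average.

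## 4 CASE STUDY: TASKS WITH THE SAME ENTROPY

**Comparing different tasks.** Every task below has $H(Y)=1-o(1)$, yet the complexities differ.

| Positive class | Leading term of $C_{\mathcal H}(X;Y)$ |
|---|---|
| Half-space | $1$ |
| Ball, a hardest quadratic | $\frac14d\log d$ |
| Hardest cubic | $\frac13d\log d$ |
| Hardest quartic | $\frac38d\log d$ |
| Hardest convex set of measure $\frac12+o(1)$ | $\frac12d\log d$ |

**Connections with transfer learning.** Chattopadhyay et al. (2021) prove that complexity is sub-additive and suggest using this to predict transfer. Proposition 3 shows that the saving from solving two tasks together need not reflect any dependence between their labels.

Draw two independent polytopes (2) with $v=\frac12$. Their intersection is an instance of (2) with $v=\frac14$, so with high probability the labels $Y_1,Y_2$ are asymptotically independent. At $\delta=1/d$, each task has complexity $(\frac14+o(1))d\log d$. So does the joint task, because both encoders can share one grid (see the end of Appendix A.4).

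## 5 CONCLUSION AND RELATED WORK

We determined, to first order, the largest half-space complexity of polynomial and convex tasks with Gaussian input. We count only queries and make no claim about the time needed to choose them. The error trade-off for polynomial tasks remains open.

Linear decision trees for polyhedral problems have been studied from Yao & Rivest (1980) to Hopkins et al. (2020), with bounds in terms of the number of faces or hyperplanes. Bose et al. (2010) construct trees whose expected depth is optimal up to factors depending on $d$. Those factors are too large to resolve the quantities studied here.

The closest work concerns convex sets in Gaussian space. Chen et al. (2017) combine a grid with the surface area bound of Ball (1993). At fixed accuracy, their $d^{O(d)}$ cubes amount to an encoder with $O(d\log d)$ queries. They also show that Nazarov's polytope labels a limited number of Gaussian samples almost independently. Our lower bound needs a related estimate for samples from an arbitrary, very small cell. Klivans et al. (2008) exhibit $\exp(2^{\Omega(\sqrt d)})$ well-separated convex sets, from which counting gives a depth lower bound of order $\sqrt d$. De et al. (2024) prove $2^{\Omega(\sqrt d)}$ lower bounds on the number of facets of an approximating polytope. We know of no earlier lower bound of order $d\log d$ for these Gaussian tasks.

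Three further ideas are borrowed. Lemma A.1.1 uses the symmetric regions of Macbeath (1952). Playing random vectors against a net of polytopes, as in Lemma A.3.1, is the method of Gluskin (1981). Random grids with exactly Gaussian rounding error are known in quantization (Hegazy & Li, 2022).

# A APPENDIX

## A.1 PRELIMINARIES

The *cell* of a node is the set of inputs that reach it. A *slab* is a set $\{w:|\langle u,w\rangle|\le1\}$, and $\mathbb B$ is the Euclidean unit ball. We use the following published results.

- **(T1)** For a log-concave probability measure and a nonzero polynomial of degree at most $k$, $\mathbb P(|p|\le s\|p\|_2)=O(ks^{1/k})$ (Carbery & Wright, 2001).
- **(T2)** Every convex set has Gaussian surface area at most $4d^{1/4}$ (Ball, 1993).
- **(T3)** For a product measure on a box with sides at most $b$, a convex 1-Lipschitz function $\phi$ with median $M$ satisfies $\mathbb P(|\phi-M|\ge s)\le4e^{-s^2/(4b^2)}$ (Talagrand, 1995).
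- **(T4)** A class of VC-dimension $V$ has a $\zeta$-net in $L^1(\gamma)$ of size at most $e(V+1)(2e/\zeta)^V$ (Haussler, 1995).

We also use the standard Gaussian concentration and Poincaré inequalities, and these textbook facts.

- **Sudakov:** If $n$ points $x_i$ are pairwise $s$-separated and $g\sim\gamma$, then $\mathbb E\max_i\langle g,x_i\rangle=\Omega(s\sqrt{\ln n})$.
- **Slepian:** For jointly Gaussian standard normals, increasing the correlations cannot increase $\mathbb P(\max>r)$.
- **Blaschke–Santaló:** A symmetric convex body $D\subset\mathbb R^n$ and its polar satisfy $|D||D^\circ|\le(2\pi e/n)^n$.
- **Prékopa:** For symmetric convex $B,B'$, the function $y\mapsto\gamma(B\cap(y+B'))$ is even and log-concave, hence largest at $0$.

To *locate* a linear form on a grid of spacing $h$, query the grid points outward from its mean. If its standard deviation is at most $s$, this takes $O(1+s/h)$ queries on average. Each later bisection takes one query. When we use a random grid, some fixed grid does at least as well as the average.

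The next lemma extracts a large symmetric region from any good encoder.

**Lemma A.1.1.** *Suppose $C:=C_{\mathcal H}(X;Y)\le\frac34d\ell$ and $\gamma(G)\ge1-1/\ell$. There exist an open convex set $P$ on which $Y$ is almost everywhere constant, a set $S\subset G\cap P$, and an intersection $B$ of at most $d\ell$ slabs such that*
$$\gamma(S)\ge2^{-C}\ell^{-4d},\qquad S-S\subset B,\qquad S+B\subset P.$$

*Proof.* Let $m$ be the least integer exceeding $C/(1-2/\ell)$. Then $m\le d\ell$ and $m=C+O(d)$. By Markov's inequality, some encoder determining $Y$ has $\mathbb P(L\le m)\ge2/\ell$. It has at most $2^m$ leaves of depth at most $m$, and they contain mass at least $1/\ell$ of $G$.

Consider one such leaf of positive measure. Its interior is $P=\{x:s_i(x)>0\ \forall i\}$ for at most $m$ nonconstant affine functions $s_i$. Put $r_i^2=\mathbb E[s_i(X)^2\mid X\in P]$, and discard the points where some $s_i\notin[r_id^{-2},r_id^2]$. By (T1) and Markov's inequality, this removes a fraction $O(m/d^2)$ of the leaf.

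Cut $P$ by the hyperplanes $s_i=\sigma$, where $\sigma$ ranges over the powers of two in $[r_id^{-2}/2,\,2r_id^2]$. There are at most $7d\ell^2$ hyperplanes. Since $n\ge d$ hyperplanes create at most $(en/d)^d$ regions, we get at most $(7e\ell^2)^d$ regions per leaf.

Hence, in some region of some leaf, the undiscarded points of $G$ form a set $S$ with
$$\gamma(S)\ge(2\ell)^{-1}2^{-m}(7e\ell^2)^{-d}\ge2^{-C}\ell^{-4d}.$$
There are numbers $\sigma_i>0$ with $\sigma_i<s_i<2\sigma_i$ on $S$. Both inclusions hold for $B=\{w:|s_i(w)-s_i(0)|\le\sigma_i\ \forall i\}$. $\square$

If $Y=1\{p>0\}$, continuity shows that $p\le0$ throughout $P$ or $p\ge0$ throughout $P$.

## A.2 PROOF OF PROPOSITION 1

Let $\lambda_i$ be the eigenvalues of $A$, and put $\Lambda=\frac12\sum_i\log(1+d|\lambda_i|)$. Since $2\|A\|_F^2\le\mathbb Ep^2=1$, we have $\Lambda\le\frac d2\log(1+\sqrt d)$.

**Upper bound.** In an eigenbasis of $A$, locate each coordinate on the integer grid. Then bisect coordinate $i$ a further $\lceil\frac12\log(1+d|\lambda_i|)\rceil$ times. This costs $\Lambda+O(d)$.

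Continue in rounds $j=0,1,\dots$, bisecting every coordinate between rounds. On the box of round $j$, the polynomial differs by at most $4^{-j}$ from its affine approximation at the center. Ask whether that approximation exceeds $4^{-j}$, and whether it is below $-4^{-j}$. A positive answer determines $Y$. Otherwise $|p(X)|\le2\cdot4^{-j}$, which has probability $O(2^{-j})$ by (T1). The rounds therefore cost $O(d)$ on average.

**Lower bound.** Apply Lemma A.1.1 with $G=\{|p|\le\ell\}$. We may assume $p\le0$ on $P$, the other case being symmetric. For $x,y\in S$ and $w=y-x$, both $x-w$ and $(x+y)/2$ lie in $P$. Therefore
$$2w^\top Aw=p(y)+p(x-w)-2p(x)\le2\ell,$$
$$\tfrac12w^\top Aw=p(x)+p(y)-2p\big(\tfrac{x+y}2\big)\ge-2\ell.$$
So $|w^\top Aw|\le4\ell$, and polarization gives
$$|(y-x)^\top A(z-x)|\le6\ell\qquad(x,y,z\in S).\tag{3}$$

Let $F$ be spanned by the eigenvectors with $|\lambda_i|\ge1/d$, numbered $1,\dots,n$. If $n=0$, then $\Lambda\le d$ and we are done.

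For $x\in S$, let $D$ be the convex hull of $\pm((S-x)\cap F)$. By (3), $AD\subset6\ell D^\circ$ within $F$. If $D$ has positive $n$-dimensional volume, this inclusion makes $D$ bounded, and Blaschke–Santaló gives
$$|D|^2\prod_{i\le n}|\lambda_i|\le(6\ell)^n(2\pi e/n)^n.$$
This bounds the volume of every section of $S$ parallel to $F$. The Gaussian density on $F$ is at most $(2\pi)^{-n/2}$, so
$$\gamma(S)\le\prod_{i\le n}\Big(\frac{6e\ell}{n|\lambda_i|}\Big)^{1/2}\le O(\ell)^{d/2}\,2^{-\Lambda}.$$
The last step uses $(d/n)^n\le e^d$ and $\prod_{i\le n}d|\lambda_i|\ge2^{2\Lambda-d}$. Comparison with $\gamma(S)\ge2^{-C}\ell^{-4d}$ gives $C\ge\Lambda-O(d\log\ell)$. $\square$

## A.3 PROOF OF PROPOSITION 2

Implied constants in this section may depend on $k$.

### A.3.1 THE UPPER BOUND

Assume $p\ne0$ and normalize $\mathbb Ep^2=1$. The Hermite expansion gives $\mathbb E\|\nabla^jp(X)\|_F^2\le k^j$. Put $R=d^{1/(2k)}$, and let $\epsilon$ be the largest power of two not exceeding $R^{1-k}=R/\sqrt d$.

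**Step 1: a uniform grid.** Locate $X$ on a uniformly shifted unit grid, and bisect down to a cube of side $\epsilon$. This costs $\frac{k-1}{2k}d\log d+O(d)$. The center of the cube is $c=X+h$, where $h$ is uniform on $[-\epsilon/2,\epsilon/2]^d$ and independent of $X$. Every point of the cube is within $R$ of $c$.

Write $T[w]$ for the contraction of a symmetric tensor with $w$. Define a positive semidefinite matrix $M$, depending on $c$, by
$$w^\top Mw=\sum_{j=1}^k\|\nabla^jp(c)[w]\|_F^2.$$
For a fixed tensor $T$ and $1\le i\le k$,
$$\mathbb E_h\|T[h^{\otimes i}]\|_F^2\le R^{2i-2}\,\mathbb E_h\|T[h]\|_F^2\le R^{2i-2}\epsilon^2\|T\|_F^2\le\|T\|_F^2.$$
Taylor expansion of each $\nabla^jp(c)$ about $X$ therefore gives $\mathbb E\operatorname{tr}M=O(1)$. Expanding $\nabla p$ about $c$, we also get, for $y$ in the cube,
$$|\langle\nabla p(y),w\rangle|\le eR^{k-1}(w^\top Mw)^{1/2}.\tag{4}$$

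**Step 2: an adapted grid.** Given the cube, the coordinates of $X$ are independent with variances at most $\epsilon^2$. So every unit linear form has variance at most $\epsilon^2$. We can thus locate all coordinates in an eigenbasis of $M$ to precision $\epsilon$ with $O(d)$ expected queries.

Next, bisect the coordinate with eigenvalue $\mu_i$ a further $\lceil\frac12\log(1+d\mu_i)\rceil$ times. By concavity, the expected cost is at most $d+\frac d2\log(1+\mathbb E\operatorname{tr}M)=O(d)$.

The difference $w$ of two points in the resulting convex cell satisfies
$$w^\top Mw\le\sum_i\frac{\mu_i\epsilon^2}{1+d\mu_i}\le\epsilon^2.$$
By (4), $p$ varies by at most $e$ on the cell.

**Step 3: termination.** After $j$ further bisections of all these coordinates, $p$ varies by at most $e2^{-j}$. Stop once the label is constant on the cell. By (T1), the probability of not having stopped is $O(2^{-j/k})$. This step costs $O(d)$ on average. $\square$

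### A.3.2 THE LOWER BOUND

For $k=2$, apply Proposition 1 to the ball of measure $\frac12$. Now let $k\ge3$ and $N=2\lceil d\ell^{2k+8}\rceil$.

**Lemma A.3.1.** *There exist $a_1,\dots,a_N$ with $|a_i|\le5$ and $\|\sum_ia_ia_i^\top\|\le\ell^{O(1)}$ such that*
$$f(w)=\sum_{i=1}^N(-1)^i\langle a_i,w\rangle^k$$
*has the following property. If $B$ is an intersection of at most $d\ell$ slabs, $\rho\ge1$, and $\gamma(B)\ge(\ell\rho/\sqrt d)^d$, then $D=\rho^{-1}B\cap\mathbb B$ contains points $w_\pm$ with $\pm f(w_\pm)\ge\ell^{-k}/2$.*

*Proof.* Let $a,a_1,\dots,a_N$ be independent with law $\mathcal N(0,I_d/d)$. Call the sets $D$ in the statement *admissible*.

**Step 1: admissible sets are wide.** Put $\psi(s)=\gamma(B\cap s\mathbb B)$. A volume bound gives $\psi(\rho)\le(e\rho^2/d)^{d/2}$, and the Gaussian tail gives $\psi(d)\ge\gamma(B)/2$. Hence $\psi(d)\ge e^d\psi(\rho)$. Since $\lceil\log_4d\rceil\le\ell$, some $s\ge\rho$ satisfies $\psi(4s)\ge e^{d/\ell}\psi(s)$.

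By Prékopa, a ball of radius $s$ covers mass at most $\psi(s)$ of $B$. A maximal $s$-separated subset of $B\cap4s\mathbb B$ therefore has at least $e^{d/\ell}$ points. Dividing them by $4s$ gives $\frac14$-separated points in $D$. Sudakov's inequality yields
$$\mathbb E\max_{w\in D}\langle a,w\rangle\ge\Omega(\ell^{-1/2})\ge3/\ell.\tag{5}$$

**Step 2: a net of admissible sets.** Let $n=\lceil2d\ell\rceil$. By QR factorization we can write
$$\rho^{-1}B\cap[-1,1]^d=\{Tz:\|Uz\|_\infty\le1\},$$
where $T$ is $d\times d$ and $U$ is $n\times d$ with orthonormal columns. The constraint implies $|z|\le\sqrt n$. It holds for all $z\in\mathbb B$, so $\|T\|\le\sqrt d$.

Suppose that another admissible set $D'$ has matrices $U',T'$ whose entries are within $d^{-5}$ of these. If $Tz\in D$, then $\|U'z\|_\infty\le1+d^{-3}$ and $|T'z-Tz|\le d^{-3}$. So $T'z/(1+d^{-3})$ lies in $D'$ and is within $d^{-2}$ of $Tz$. Consequently, there are $\exp(O(d^2\ell^2))$ admissible sets that approximate all the others within Hausdorff distance $d^{-2}$.

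**Step 3: isolating one direction.** Fix $D$ in this net, and let $w(a)$ be the point of $D$ nearest to $\ell a$. This map is odd and $\ell$-Lipschitz. The point $w(a)$ maximizes $\langle a,w\rangle-|w|^2/(2\ell)$ on $D$, so
$$\langle a,w(a)\rangle\ge\max_{w\in D}\langle a,w\rangle-\frac1{2\ell}.$$
Put $\zeta=\ell^{-k-1}$. For each fixed $u$ with $|u|\le5$, Gaussian concentration and (5) give
$$\mathbb P\Big(\langle a,w(a)\rangle<\frac3{2\ell}\Big)\le e^{-d/(2\ell^2)},\qquad\mathbb P(|\langle u,w(a)\rangle|>\zeta)\le2e^{-d\zeta^2/(50\ell^2)}.\tag{6}$$

Call $i\ne j$ a *witness* for $j$ if $|a_i|\le5$ and $|\langle a_i,w(a_j)\rangle|>\zeta$. Call $j$ *bad* if it has a witness or if $\langle a_j,w(a_j)\rangle<3/(2\ell)$.

Suppose at least $N/2$ indices are bad. Join each index that has a witness to one of its witnesses. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Thus there is a set $J$ of at least $N/6$ bad indices whose chosen witnesses all lie outside $J$.

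Fix $J$ and condition on $(a_i)_{i\notin J}$. For $j\in J$, consider the event that $j$ has a witness outside $J$ or that $\langle a_j,w(a_j)\rangle<3/(2\ell)$. These events are independent, and by (6) each has probability at most $\exp(-d/\ell^{2k+5})$. Summing over $J$,
$$\mathbb P(\text{at least }N/2\text{ indices are bad})\le2^N\exp(-d^2\ell^3/3).$$
A union bound shows that, with probability $1-o(1)$, every set in the net has both an even and an odd index that is not bad.

**Step 4: the remaining directions.** Let $n_0=\lfloor d/\ell\rfloor$. The matrix formed by $n_0$ given vectors $a_i$ has expected operator norm at most 2. By concentration, its norm exceeds 5 with probability at most $e^{-9d/2}$. There are at most $N^{n_0}\le e^{2d}$ such matrices, so with probability $1-o(1)$ all have norm at most 5.

Fix vectors with this property and that of Step 3. Then $|a_i|\le5$ and $\|\sum_ia_ia_i^\top\|\le25\lceil N/n_0\rceil=\ell^{O(1)}$. For any admissible $D$ and either parity, Steps 2 and 3 provide $w\in D$ and an index $j$ of that parity with
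$$\langle a_j,w\rangle\ge1/\ell,\qquad|\langle a_i,w\rangle|\le2\zeta\quad(i\ne j).$$
Among the indices $i\ne j$, the $n_0$ largest squares $\langle a_i,w\rangle^2$ sum to at most 25. Every other square is at most $25/n_0$. Since $k\ge3$,
$$\sum_{i\ne j}|\langle a_i,w\rangle|^k\le50\zeta+N(25/n_0)^{3/2}\le\ell^{-k}/2.$$
Hence $(-1)^jf(w)\ge\ell^{-k}/2$. $\square$

*Proof of Proposition 2.2.* Let $p=f-\theta$, where $\theta$ is a median of $f(X)$, so that the task is balanced. The Poincaré inequality gives
$$\mathbb Ep^2\le2\,\mathbb E|\nabla f|^2\le2k^2\Big\|\sum_ia_ia_i^\top\Big\|\sum_i\mathbb E\langle a_i,X\rangle^{2k-2}\le d\,\ell^{O(1)}.$$
For a large enough constant $b_1$, the set
$$G=\{x:|p(x)|\le\sqrt d\,\ell^{b_1},\ \max_i|\langle a_i,x\rangle|\le\ell\}$$
therefore has measure at least $1-1/\ell$. By the upper bound already proved, Lemma A.1.1 applies. Take $P,S,B$ from it and fix $x\in S$.

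For $|w|\le1$, expand $p(x+sw)=p(x)+\sum_{i=1}^kq_is^i$. Here $q_k=f(w)$. For $i\ge2$, the definition of $G$ gives $|q_i|\le\ell^{O(1)}\sum_j\langle a_j,w\rangle^2\le\ell^{O(1)}$. The linear term cancels in the following combination, so for $\rho\ge1$,
$$p(x+\rho w)+2p(x-\rho w/2)=\big(1+2(-\tfrac12)^k\big)\rho^kf(w)+O\big(\sqrt d\,\ell^{b_1}+\rho^{k-1}\ell^{O(1)}\big).\tag{7}$$
The factor $1+2(-\frac12)^k$ is at least $\frac34$.

Choose $\rho=d^{1/(2k)}\ell^{b_1+2}$, and suppose that $\gamma(B)\ge(\ell\rho/\sqrt d)^d$. By Lemma A.3.1, (7) is positive at $w_+$ and negative at $w_-$. Then $p$ takes both signs on $x+B\subset P$, which is impossible. Since $S\subset x+B$, we conclude that
$$2^{-C}\ell^{-4d}\le\gamma(S)\le\gamma(x+B)\le\gamma(B)<(\ell\rho/\sqrt d)^d.$$
Taking logarithms gives $C\ge\frac{k-1}{2k}d\log d-O(d\log\ell)$. $\square$

## A.4 PROOF OF PROPOSITION 3: THE UPPER BOUND

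We may assume that $K$ is closed and $v:=\gamma(K)\in(0,1)$. Let $\phi$ be the signed distance to $\partial K$, negative inside $K$. It is convex and 1-Lipschitz, with $|\nabla\phi|=1$ almost everywhere. By (T2) and the coarea formula, $\phi(X)$ has density at most $4d^{1/4}$.

**The grid.** Independently for each coordinate, let $\sigma_i$ be twice the norm of a standard Gaussian vector in $\mathbb R^3$, and let $U_i$ be uniform on $[0,1]$. At level $j$, put $\epsilon=2^{-j}$ and use the grid $\sigma_i(U_i+\epsilon\mathbb Z)$ in coordinate $i$. Locating $X$ at level 0 costs $O(d)$, because $\mathbb E\sigma_i^{-1}<\infty$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\sigma_i$ times an independent uniform variable on $[-\frac12,\frac12]$ is standard normal. The center of the level-$j$ box containing $X$ is thus $c=X+\epsilon Z$, with $Z\sim\gamma$ independent of $X$.

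Put $\tilde c=c/(1+\epsilon^2)$. Then $X-\tilde c$ is a centered Gaussian, independent of $\tilde c$, with covariance at most $\epsilon^2I$. Also $\tilde c\sim\mathcal N(0,I/(1+\epsilon^2))$, which is within $\epsilon^2\sqrt d$ of $\gamma$ in total variation by Pinsker's inequality.

**The encoder.** At each level, proceed as follows.

1. If the Gaussian conditioned on the current box gives mass at most $\delta$ to $K^c$, stop and predict 1.
2. If $\tilde c\notin K$, let $z$ be its nearest point in $K$ and $u=(\tilde c-z)/|\tilde c-z|$. Ask whether $\langle u,X-z\rangle>0$. If so, stop and predict 0.
3. Bisect every coordinate.

A prediction of 0 is always correct. A leaf predicting 1 is a box from which only points of $K^c$ have been removed, so its conditional error is at most $\delta$. This holds for every realization of the grid.

**Negative inputs.** Let $E_j$ be the event that $\tilde c\notin K$ and $\langle u,X-z\rangle>0$ at level $j$. On $E_j$ we have $X\notin K$, and the encoder stops by level $j$. Since $\langle u,X-z\rangle=\phi(\tilde c)+\langle u,X-\tilde c\rangle$, taking $s=\epsilon\sqrt{2j}$ gives
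$$\mathbb P(E_j)\ge\mathbb P(\phi(\tilde c)>s)-e^{-j}\ge1-v-4d^{1/4}s-\epsilon^2\sqrt d-e^{-j}.$$
Consequently,
$$\mathbb P(X\notin K,\ \text{no stop by level }j)\le\min\{1-v,\ O((j+1)d^{1/4}2^{-j})\}.\tag{8}$$

**Positive inputs.** Fix the grid and put $b=\epsilon\max_i\sigma_i$. Consider a box that fails test 1. The median of $\phi$ on it is at least $-3b\sqrt t$. This follows from (T3) if $t=\ln(1/\delta)$, and from the diameter bound $b\sqrt d$ if $t=d$.

By (T3) again, $\phi\ge-3b\sqrt t-2b\sqrt j$ on that box, except with conditional probability $4e^{-j}$. Now use the density bound for $\phi(X)$ and average over the grid, noting that $\mathbb E\max_i\sigma_i\le\ell$. This gives
$$\mathbb P(X\in K,\ \text{no stop by level }j)\le\min\{v,\ O((j+1)\ell d^{1/4}\sqrt t\,2^{-j})\}.\tag{9}$$

For $0\le a\le1$ and $W\ge4$, we have $\sum_{j\ge0}\min\{a,(j+1)W2^{-j}\}\le a\log W+O(\log\log W)$. By (8) and (9), the expected number of levels is at most $\frac14\log d+\frac v2\log t+O(\log\log d)$. Each level costs at most $d+1$ queries. $\square$

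For the joint task of Section 4, run both encoders on one grid, each with error $1/(2d)$. A level costs at most $d+2$ queries. By (8) and (9), the probability that either encoder continues past level $j$ is $O((j+1)\ell^{3/2}d^{1/4}2^{-j})$. The total cost is at most $(\frac14+o(1))d\log d$.

## A.5 PROOF OF PROPOSITION 3: THE LOWER BOUNDS

Let $\Sigma=\{x:||x|-\sqrt d|\le\ell\}$, so that $\gamma(\Sigma)\to1$. A point $x\in\Sigma$ lies outside the polytope (2) whenever some $\langle g_j,x/|x|\rangle>r$. It violates each constraint with probability at most $\bar\Phi(r-2r\ell/\sqrt d)$. This equals $(1+o(1))\bar\Phi(r)$, because $r^2\ell/\sqrt d\to0$. Hence
$$\mathbb E\gamma(K)\ge v-o(1).\tag{10}$$

Fix $0<\eta<1/8$ and put
$$\epsilon_1=d^\eta/r,\qquad n_1=\lceil e^{d^\eta}\rceil,\qquad\epsilon_2=\epsilon_1/\sqrt t,\qquad n_2=\lceil e^{t/2}\rceil.$$
Statements involving $\epsilon_2$ and $n_2$ are made only when $t\ge d^{2\eta}$.

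**Lemma A.5.1.** *With probability $1-o(1)$, every intersection $S$ of $\Sigma$ with a cell of depth at most $d^2$, in any encoder, satisfies*
$$\gamma(S\cap K)\le(v+o(1))\gamma(S)+9^d\epsilon_1^{d-1},\tag{11}$$
$$\gamma(S)\le n_2\,\gamma(S\setminus K)+9^d\epsilon_2^{d-1}.\tag{12}$$

*Proof.* Let $(\epsilon,n)$ be either pair of parameters. First fix an arbitrary Borel set $S\subset\Sigma$ with $\gamma(S)\ge8^d\epsilon^{d-1}$, and let $\mu$ be $\gamma$ conditioned on $S$.

Draw $n$ independent points from $\mu$. Call a point a *repeat* if its direction has inner product greater than $1-\epsilon^2$ with the direction of an earlier point. A spherical cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$. So, given the past, a point is a repeat with probability at most
$$n(\sqrt2\epsilon)^{d-1}/\gamma(S)\le(e\sqrt2/8)^d\le2^{-d}.$$
Except with probability $2^{n-n\sqrt d}$, there are therefore $n'\ge(1-d^{-1/2})n$ sample directions $u_i$ with pairwise inner products at most $1-\epsilon^2$.

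Let $h=\mathbb P_g(\max_i\langle g,u_i\rangle>r)$. Given the sample, all $n$ points lie in $K$ with probability at most $e^{-Nh}$. The unconditional probability of this event is $\mathbb E\mu(K)^n$. We now bound $h$, using that $\bar\Phi(s)e^{s^2/2}$ is decreasing.

*First pair of parameters.* Each pair of directions satisfies
$$\mathbb P(\langle g,u_i+u_j\rangle>2r)\le e^{-r^2\epsilon_1^2/4}\bar\Phi(r)=o(\bar\Phi(r)/n_1).$$
Bonferroni's inequality gives $h\ge(1-o(1))n_1\bar\Phi(r)$. Hence $\mathbb E\mu(K)^{n_1}\le\tilde v^{n_1}$ for some $\tilde v=v+o(1)$ that does not depend on $S$. By Markov's inequality, $\mu(K)\le(1+1/d)\tilde v$ except with probability $e^{-n_1/(2d)}$.

*Second pair of parameters.* By Slepian's inequality, we may bound $h$ below using the variables $\sqrt{1-\epsilon_2^2}\,Z_0+\epsilon_2Z_i$, where the $Z_i$ are independent standard normals. Since $n'\ge e^{t/4}$, we have $\max_{1\le i\le n'}Z_i\ge\sqrt t/2$ with probability at least $\frac12$. Since $r\epsilon_2\le1$,
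$$\frac{r-\epsilon_2\sqrt t/2}{\sqrt{1-\epsilon_2^2}}\le r-\frac{\epsilon_2\sqrt t}2+r\epsilon_2^2\le r-\frac{d^\eta}{4r}.$$
Thus $h\ge\frac12e^{d^\eta/8}\bar\Phi(r)$. Markov's inequality gives
$$\mathbb P(\mu(K)\ge1-1/n_2)\le4\,\mathbb E\mu(K)^{n_2}\le\exp(-\Omega(e^{d^\eta/8})).$$

We have shown that each fixed $S\subset\Sigma$ satisfies (11) and (12), with $8^d$ in place of $9^d$, except with probability $\exp(-e^{d^\eta/9})$. Sets below the size threshold satisfy them trivially.

Finally, apply (T4) with $\zeta=2^{-d^2}$ and replace each query by a nearest member of the net. This gives $\exp(O(Vd^4))$ sets that approximate all cells of depth at most $d^2$ within measure $d^22^{-d^2}$. Since $Vd^4\le\exp(d^{o(1)})$, a union bound covers all of them. Replacing $8^d$ by $9^d$ absorbs the approximation error, because $\epsilon_i\ge1/d$ and $n_2\le e^d$. $\square$

*Proof of Propositions 3.2 and 3.3.* Inequality (11) at the root, together with (10), shows that $\gamma(K)\to v$ in probability. Fix $K$ that satisfies the lemma and has $\gamma(K)=v+o(1)$. Put
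$$m_i=\lfloor(d-1)\log(1/\epsilon_i)-4d\rfloor,$$
so that $2^{m_i}9^d\epsilon_i^{d-1}\le(9/16)^d$.

Truncate any encoder at depth $m_1$, and let $U$ be a union of the resulting leaves. Summing (11) gives $\gamma(U\cap K)\le v\gamma(U)+o(1)$. The same holds for $U^c$, and $\gamma(K)=v+o(1)$. Therefore, uniformly in the encoder and in $U$,
$$\gamma(U\cap K)=v\gamma(U)+o(1).\tag{13}$$
It follows that $\mathbb E|\mathbb P(Y=1\mid\text{first }m_1\text{ answers})-v|=o(1)$. By continuity of the binary entropy, these answers have mutual information $o(1)$ with $Y$. Since $m_1=(\frac14-\eta-o(1))d\log d$ and $\eta$ is arbitrary, this proves part 3.

Now suppose the encoder has error at most $\delta$. Let $U_y$ be the union of its leaves of depth at most $m_1$ that predict $y$. By (13),
$$\delta\ge v\gamma(U_0)+(1-v)\gamma(U_1)-o(1).$$
So $\mathbb P(L>m_1)=1-o(1)$.

If $t\ge d^{2\eta}$, let $W$ be the union of the leaves of depth at most $m_2$ that predict 1. Summing (12) and using $\delta\le e^{-t}$ gives $\gamma(W)\le n_2\delta+o(1)=o(1)$. The encoder predicts 1 with probability $v+o(1)$, so $\mathbb P(L>m_2)\ge v-o(1)$. Consequently,
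$$\mathbb EL\ge(1-o(1))m_1+(v-o(1))(m_2-m_1)\ge\tfrac14d\log d+\tfrac v2d\log t-3\eta\,d\log d.$$
If $t<d^{2\eta}$, the same final bound already follows from $\mathbb EL\ge(1-o(1))m_1$. Letting $\eta$ tend to zero sufficiently slowly proves part 2. $\square$
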